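# High-Dimensional Privacy Dynamics of Noisy SGD with Known Data and Secret Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

On high-dimensional least squares, noisy stochastic gradient descent (SGD) is described by a diffusion driven by both injected noise and sampling noise. This diffusion has been used to estimate privacy loss, which counts both sources as protection. The adversary of differential privacy, however, knows the dataset. We ask how much of the diffusion's variance stays hidden from this adversary, and we give an exact answer for isotropic data when each step secretly selects one of $K$ fresh records. The entropy of the iterate given the dataset converges to the solution of a Hamilton–Jacobi equation. The boundary slope of this solution determines the limiting privacy profile of the latest record, at almost every ratio of steps to dimension. For long runs, one scalar equation gives the profile of the most exposed record. The diffusion overstates the long-run hidden variance for every finite $K$, sometimes by an unbounded factor, and it becomes exact as $K\to\infty$.

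## 1 Introduction

Noisy SGD is random for two reasons: Gaussian noise is added to every gradient, and every gradient comes from a randomly drawn record. For statistical risk, the two act alike. Lin, Kolaczyk, Smith and Paquette (2025) make this precise for unclipped one-pass least squares, with the number of steps $n$ proportional to the dimension $d$. They show that the risk follows that of a diffusion, *noisy homogenized SGD* (HSGD), in which the two variances add. They then use the Gaussian law of this diffusion to model privacy loss.

Differential privacy (DP) compares runs on two fixed datasets, so its adversary knows the records that generate the sampling noise. If the order of the records is public, only the injected noise remains random. If the sampling is secret, the output is a mixture of exponentially many Gaussians, and the adversary can partly infer which records were used. This raises a question: *how much of the variance of noisy HSGD is hidden from an adversary who knows the dataset?*

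We answer it for a family of sampling schemes that share one diffusion limit. Each step uses one of $K$ fresh records, chosen in secret. The contributions are the following.

- **Entropy dynamics** (Section 3). The entropy of the smoothed iterate given the dataset converges to the unique concave solution of an explicit Hamilton–Jacobi equation. Noisy HSGD corresponds to dropping one term of that equation.
- **Exact privacy loss** (Section 4.1). The solution defines a hidden variance $V(t)$, where $t=n/d$. The privacy profile of the latest record converges to that of a $(K+1)$-dimensional Gaussian test with this variance.
- **The most exposed record** (Section 4.1). For long runs, we compute the largest profile over all positions from a scalar equation.
- **Small injected noise** (Section 4.2). The equation also shows when the hidden variance survives as the noise scale $\sigma$ vanishes. When it does, the critical scale is $\sigma=K^{-(1+o(1))n/d}$.

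### 1.1 Related Work

For utility, Lin et al. (2025) extend the one-pass limit of Collins-Woodfin and Paquette (2024), and Bombari et al. (2025) treat clipped gradients. These results describe the risk, which is the same for every $K$.

For privacy, last-iterate bounds begin with Feldman et al. (2018) and are sharpened by Ye and Shokri (2022), Altschuler and Talwar (2022) and Bok et al. (2024). Şimşekli et al. (2024) remove clipping. All of these guarantees rest on the injected noise. Hyland and Tople (2019) ask whether the randomness of SGD itself protects records, and study this empirically with a Gaussian model. Thudi et al. (2023) prove data-dependent upper bounds that benefit from sampling. Exact optimal attacks are known for the least squares estimator under black-box access (Dorseuil et al., 2026) and for sequentially released means (Michel et al., 2026). We know of no earlier exact high-dimensional privacy limit for SGD with known data and secret sampling.

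Our methods come from high-dimensional inference.

- The Hamilton–Jacobi approach is presented by Dominguez and Mourrat (2023). Chen and Xia (2021) apply it to models with finitely many layers, and Barbier et al. (2019) use a convexity property similar to our Lemma A.2.
- Gaussian limits of random projections go back to Diaconis and Freedman (1984). Reeves and Pfister (2019) use a conditional version to compute entropy increments.
- The competition between entropy and contraction is classical for Bernoulli convolutions (Solomyak, 1995).
- For $K=1$, the conditional covariance follows a random matrix recursion of the kind studied by Vakili and Hassibi (2008) and Gautié et al. (2021).

## 2 Background

An unclipped update changes the covariance of the iterate, so Rényi divergences can be infinite. We therefore use privacy profiles (Balle et al., 2018).

**Definition 1 (Privacy profile).** For probability measures $P,Q$ and $\varepsilon\ge0$, let
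$$\mathsf E_\varepsilon(P\|Q)=\sup_B\{P(B)-e^\varepsilon Q(B)\}.$$
For the output laws on two neighboring datasets, this is the smallest additive term with which the DP inequality holds at level $\varepsilon$.

**Problem Setup.** The loss of a record $(a,b)$ is $\frac12(a^\top x-b)^2+\frac\delta2\|x\|^2$. The dataset $D$ is arranged in groups $\{(a_{k,i},b_{k,i})\}_{i=1}^K$, one for each step $k$.

> **Algorithm 1 (One-pass noisy SGD with secret sampling).** For $k=0,\dots,n-1$:
>
> 1. Draw $\theta_k$ uniformly from $\{1,\dots,K\}$ and set $(a,b)=(a_{k,\theta_k},b_{k,\theta_k})$.
> 2. Draw $Z_k\sim\mathcal N(0,I_d)$ and set $x_{k+1}=x_k-\frac\gamma d\big(a(a^\top x_k-b)+\delta x_k+\sigma Z_k\big)$.
>
> Return $\mathcal A_n(D)=x_n$.

The case $K=1$ is the algorithm of Lin et al. (2025) with a public order.

**Assumption 1.** The records are i.i.d. The feature $a$ is uniform on the sphere of radius $\sqrt d$, and $b=a^\top\tilde x+w$ with independent $w\sim\mathcal N(0,\rho)$, $\rho>0$. The vectors $x_0,\tilde x$ are deterministic, and their norms and inner product do not depend on $d$.

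**Assumption 2.** The parameters $K\ge1$, $\delta\ge0$, $\sigma>0$ and $\gamma\in(0,2)\setminus\{1\}$ do not depend on $d$. We write $\nu=\gamma^2\sigma^2$ and $\kappa=\gamma(2-\gamma)$.

Let $D'$ be obtained from $D$ by replacing $(a_{\ell,1},b_{\ell,1})$ with an independent record $(a_{\ell,0},b_{\ell,0})$. We study
$$\Pi_{\ell,n}(\varepsilon)=\mathbb E\,\mathsf E_\varepsilon\big(\mathcal A_n(D)\,\|\,\mathcal A_n(D')\big).$$
The divergence is computed with both datasets fixed and is then averaged. It is thus a per-instance measure (Wang, 2019) for a typical neighboring pair.

For every $K$, the Gaussian law of noisy HSGD at time $t=k/d$ is $\mathcal N(m(t),v(t)I_d/d)$. Here $m(0)=x_0$, $v(0)=0$, and
$$\dot m=-\gamma\big((1+\delta)m-\tilde x\big),\qquad \dot v=-2\gamma(1+\delta)v+\gamma^2(s_t+\sigma^2),\qquad s_t=\rho+\|m-\tilde x\|^2+v. \tag{1}$$
The population risk is $s_t/2$, and $\gamma^2s_t$ is the sampling noise. Since $\gamma<2$, the limits $s_\infty$ and $v_\infty$ as $t\to\infty$ exist.

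## 3 Entropy Dynamics: A Hamilton–Jacobi Equation

A gradient step moves the iterate along one feature vector. We will show that the residuals of the candidate records are nearly Gaussian, given the data and all other directions. This leads to the following experiment.

**Definition 2 (Gaussian test).** Let $0\le V\le s$ and $\omega\ge0$, with $V+\omega>0$. Given an index $\theta$, draw independently for $i=0,\dots,K$
$$\mu_i\sim\mathcal N(0,s-V),\qquad r_i\sim\mathcal N(\mu_i,V),\qquad z_i\sim\mathcal N\big((1-\gamma\mathbf 1_{i=\theta})r_i,\ \omega\big).$$
Let $P$ be the law of $(\mu,z)$ when $\theta$ is uniform on $\{1,2,\dots,K\}$. Let $Q$ be its law when $\theta$ is uniform on $\{0,2,\dots,K\}$, and let $P_0$ be its law when no index is selected. Define
$$\pi(\varepsilon;s,V,\omega)=\mathsf E_\varepsilon(P\|Q),\qquad \mathcal I(s,V,\omega)=I_P(\theta;\mu,z),\qquad \Lambda(s,V,\omega)=\mathrm{KL}(P\|P_0).$$
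We omit the argument $\omega$ when it is zero.

In this test $r_i$ is a residual, $\mu_i$ is the part of it that the adversary can predict, and $V$ is the variance of the rest. The profile $\pi$ is nonincreasing in $V$ (Lemma A.2).

Call $g$ *admissible* for $(s,\omega)$ if $V:=1/g-\omega$ lies in $[0,s]$. For such $g$, set
$$H(s,\omega,g)=\frac\nu2g+\mathcal I(s,V,\omega)-\phi(Vg),\qquad \phi(p)=\gamma\delta p-\tfrac12\ln(1-\kappa p). \tag{2}$$
The three terms are the entropy supplied by injected noise, the entropy supplied by the secret index, and the entropy lost to contraction. We write $\chi=\phi(1)=\gamma\delta-\ln|1-\gamma|$.

**Theorem 3.1 (Entropy limit).** *There is exactly one locally Lipschitz function $F$ on $[0,\infty)\times(0,\infty)$ that is concave in $\omega$, has $2\partial_\omega F$ admissible for $(s_t,\omega)$, and satisfies*
$$\partial_tF=H(s_t,\omega,2\partial_\omega F)\ \text{ a.e.},\qquad F(0,\omega)=\tfrac12\ln\omega. \tag{3}$$
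*Let $h(\cdot\mid D)$ denote conditional differential entropy, and let $Z\sim\mathcal N(0,I_d)$ be independent of the run. Then, locally uniformly as $d\to\infty$,*
$$\frac1d\,h\big(\sqrt d\,x_{\lfloor td\rfloor}+\sqrt\omega Z\ \big|\ D\big)-\frac12\ln(2\pi e)\longrightarrow F(t,\omega).$$

With $\partial_\omega^+$ the right derivative, we define the **hidden variance** by
$$\frac1{V(t)}=\lim_{\omega\downarrow0}2\partial^+_\omega F(t,\omega).$$

A second form of the Hamiltonian, proved in Lemma A.2, shows the relation to the diffusion:
$$H(s,\omega,g)=\frac{\gamma^2(s+\sigma^2)}2\,g-\gamma(1+\delta)(1-\omega g)-\Lambda(s,V,\omega). \tag{4}$$
Without $\Lambda$, equation (3) is solved by $\frac12\ln(v(t)+\omega)$, the normalized entropy of noisy HSGD. Thus $\Lambda$ is the correction for the adversary's knowledge of the data.

## 4 Privacy-Utility Tradeoffs

The risk after $n$ steps does not depend on $K$. A larger $K$ spends more data and changes only the privacy loss.

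### 4.1 Privacy Loss

**Theorem 4.1 (Privacy of the latest record).** *For every $t>0$, we have $0<V(t)\le v(t)$. For almost every $t>0$, if $\ell/d\to t$, then for all $\varepsilon\ge0$,*
$$\lim_{d\to\infty}\Pi_{\ell,\ell+1}(\varepsilon)=\pi\big(\varepsilon;s_t,V(t)\big).$$
*The same quantity is an asymptotic upper bound when any function of $x_{\ell+1},x_{\ell+2},\dots$ is released.*

If the state before the differing update is given the HSGD law instead, the limit is $\pi(\varepsilon;s_t,v(t))$, by Lemma A.6. So the diffusion predicts the right form of the test, but its variance is optimistic.

**Theorem 4.2 (Privacy of the most exposed record).** *As $t\to\infty$, $V(t)$ converges to the unique solution $V_*\in(0,s_\infty]$ of*
$$\frac{\gamma^2\sigma^2}{2V_*}+\mathcal I(s_\infty,V_*)=\gamma\delta+\ln\frac1{|1-\gamma|}. \tag{5}$$
*With $n=\lfloor Td\rfloor$, for all $\varepsilon\ge0$,*
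$$\lim_{T\to\infty}\ \limsup_{d\to\infty}\ \Big|\max_{\ell<n}\Pi_{\ell,n}(\varepsilon)-\pi(\varepsilon;s_\infty,V_*)\Big|=0.$$
*Moreover, $V_*<v_\infty$ for every $K$, and $V_*\to v_\infty$ as $K\to\infty$.*

Equation (5) is an entropy balance. In the long run, the entropy that a step receives from both sources equals the log-volume that it contracts.

### 4.2 Small Injected Noise

As $V/s\to0$, the profile $\pi(\varepsilon;s,V)$ tends to $1/K$ for every $\varepsilon$. This is the profile of publishing the selected record. If $V/s$ stays bounded below, then $\pi\to0$ uniformly as $\varepsilon\to\infty$. Equation (3) decides which case occurs.

**Theorem 4.3 (Critical noise scale).** *Let $\sigma\le1$. The following hold with constants $c,C>0$ that do not depend on $\sigma$ or $t$.*

1. *For all $t>0$, $V(t)\le C\sigma^2K^{2t}$.*
2. *If $\ln K<\chi$, then $V(t)\le C\sigma^c$ for all $t>0$.*
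3. *If $\ln K>\chi$ and $\eta>0$, then $V(t)\ge c$ for all $t\ge(1+\eta)\log_K(1/\sigma)+C$. Here $c$ and $C$ may depend on $\eta$.*

When $\ln K>\chi$, parts 1 and 3 match: the latest record becomes protected at time $(1+o(1))\log_K(1/\sigma)$. Noisy HSGD predicts protection at every $t>0$, because $v(t)$ stays bounded below as $\sigma\to0$.

## 5 Examples

The following two calculations are proved in Appendix D.

**Public order.** For $K=1$, the hidden variance is given by a quadrature:
$$V(t)=\frac{\gamma^2\sigma^2}{2(\chi+\mathcal E)},\qquad\text{where }\mathcal E>0\text{ solves }\int_0^1\frac{dp}{\mathcal E+\phi(p)}=2t. \tag{6}$$
For instance, $\delta=0$ and $\gamma=1/2$ give $V_*=\sigma^2/(8\ln2)\approx0.18\,\sigma^2$, whereas $v_\infty=(\rho+\sigma^2)/3$. The ratio is unbounded as $\sigma\to0$.

**Small steps.** As $\gamma\to0$ with the other parameters fixed,
$$\frac{V_*}{v_\infty}=\frac{\sigma^2+(1-1/K)\,s_\infty}{\sigma^2+s_\infty}+o(1). \tag{7}$$
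In this limit, all of the injected noise and a fraction $1-1/K$ of the sampling noise count toward privacy.

## 6 Discussion

The risk of noisy SGD is governed by the variance of the iterate. Its privacy is governed by the Fisher information of the iterate given the data, whose normalized inverse is $V(t)$. The gap between $V$ and $v$ comes from conditioning on the dataset. It is therefore separate from the distributional conjecture of Lin et al. (2025), which we read as a statement about the unconditional law and do not address.

Our results concern typical neighboring pairs, isotropic features and a constant learning rate, with $d\to\infty$ taken first. They are not worst-case DP guarantees. For records used well before the release, we prove upper bounds only. A secret shuffle of $Kn$ records, stopped after $n$ steps, is Algorithm 1 with a random grouping. By convexity, the upper bound of Theorem 4.2 applies to it, but its exact profile at fixed $n/d$ is not determined here.

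## References

- Altschuler, J. and Talwar, K. (2022). Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710.
- Balle, B., Barthe, G. and Gaboardi, M. (2018). Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*.
- Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.
- Bok, J., Su, W. and Altschuler, J. (2024). Shifted interpolation for differential privacy. *ICML*.
- Bombari, S., Seroussi, I. and Mondelli, M. (2025). Better rates for private linear regression in the proportional regime via aggressive clipping. arXiv:2505.16329.
- Chen, H.-B. and Xia, J. (2021). Free energy of multi-layer generalized linear models. arXiv:2108.12615.
- Collins-Woodfin, E. and Paquette, E. (2024). High-dimensional limit of one-pass SGD on least squares. *Electron. Commun. Probab.* 29.
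- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- Dominguez, T. and Mourrat, J.-C. (2023). Statistical mechanics of mean-field disordered systems: a Hamilton–Jacobi approach. arXiv:2311.08976.
- Dorseuil, V., Atif, J. and Cappé, O. (2026). Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919.
- Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. (2018). Privacy amplification by iteration. *FOCS*.
- Gautié, T., Bouchaud, J.-P. and Le Doussal, P. (2021). Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. arXiv:2101.08082.
- Hyland, S. and Tople, S. (2019). An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919.
- Lin, S., Kolaczyk, E., Smith, A. and Paquette, E. (2025). High-dimensional privacy-utility dynamics of noisy stochastic gradient descent on least squares. arXiv:2510.16687.
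- Michel, T., Basu, D. and Kaufmann, E. (2026). Sequential membership inference attacks. arXiv:2602.16596.
- Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62.
- Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65.
- Şimşekli, U., Gürbüzbalaban, M., Yıldırım, S. and Zhu, L. (2024). Privacy of SGD under Gaussian or heavy-tailed noise: guarantees without gradient clipping. arXiv:2403.02051.
- Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142.
- Thudi, A., Jia, H., Meehan, C., Shumailov, I. and Papernot, N. (2023). Gradients look alike: sensitivity is often overestimated in DP-SGD. arXiv:2307.00310.
- Vakili, A. and Hassibi, B. (2008). A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions. *IEEE CDC*.
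- Wang, Y.-X. (2019). Per-instance differential privacy. *J. Privacy and Confidentiality* 9.
- Ye, J. and Shokri, R. (2022). Differentially private learning needs hidden state (or much faster convergence). arXiv:2203.05363.

# Supplementary Material: Technical Proofs

Put $y_k=\sqrt d(x_k-\tilde x)$, $u_{k,i}=a_{k,i}/\sqrt d$ and $c_d=1-\gamma\delta/d$. Let $u_k,w_k$ belong to the selected record, and let $r_k=u_k^\top y_k-w_k$. The algorithm reads
$$y_k^+=y_k-\frac\gamma{c_d}r_ku_k,\qquad y_{k+1}=c_dy_k^+-\frac{\gamma\delta}{\sqrt d}\tilde x-\sqrt{\nu/d}\,Z_k. \tag{8}$$
Its linear part $A_k=c_dI-\gamma u_ku_k^\top$ satisfies, for large $d$,
$$A_k^2\preceq I-\tfrac\kappa2u_ku_k^\top. \tag{9}$$

Write $h_k(\omega)$ and $d\,j_k(\omega)$ for the entropy and Fisher information of $y_k+\sqrt\omega Z$ given $D$, both averaged over $D$. We use the following classical facts about entropy $h$ and Fisher information $J$ in $\mathbb R^d$. Their conditional versions follow by Jensen's inequality.

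- **De Bruijn and Brown.** With $J_\omega=J(X+\sqrt\omega Z)$, we have $\partial_\omega h(X+\sqrt\omega Z)=J_\omega/2$. The function $J_\omega$ is nonincreasing and at most $d/\omega$. The minimum mean squared error for $X$ is $\mathrm{mmse}(\omega)=\omega d-\omega^2J_\omega$.
- **Stam.** For independent $X,X'$, we have $1/J(X+X')\ge1/J(X)+1/J(X')$. Also $J(X)/d\ge2\pi e\,e^{-2h(X)/d}\ge d/\mathbb E\|X-\mathbb EX\|^2$.
- **Gaussian log-Sobolev inequality.** For a smooth density $f$, $\mathrm{KL}(f\|\mathcal N(0,VI))\le\frac V2\int f\,\|\nabla\ln f+x/V\|^2$.

## A Proofs for Section 3

**Lemma A.1 (Moments).** *We have $\sup_k\mathbb E\|y_k\|^2\le Cd$, and $\mathbb E\|y_k\|^4\le C_Td^2$ for $k\le Td$. If $k/d\to t$, then $\|y_k\|^2/d\to s_t-\rho$ in $L^2$ and $\mathbb E\|y_k-\mathbb Ey_k\|^2/d\to v(t)$.*

*Proof.* Let $N_k=\|y_k\|^2/d$. We have $y_{k+1}=y_k-\frac\gamma d((1+\delta)y_k+\delta\sqrt d\,\tilde x)+M_k$, where $M_k$ is a martingale difference with
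$$\mathbb E[\|M_k\|^2\mid y_k]=\gamma^2\big((1-1/d)N_k+\rho+\sigma^2\big).$$
So the mean and variance follow an Euler scheme for (1), which is stable because $\gamma<2(1+\delta)$.

The pair $(N_k,\tilde x^\top y_k/\sqrt d)$ has an affine conditional drift with coefficients $O(1/d)$. Its conditional variance is at most $C(1+N_k)^2/d^2$. By Grönwall's inequality, its variance is at most $C_T/d$ for $k\le Td$. ∎

**Lemma A.2 (The test and the Hamiltonian).**

1. *The functions $\pi,\mathcal I,\Lambda$ are nonincreasing in $V$ and invariant under a common scaling of $(s,V,\omega)$. The functions $\pi,\mathcal I$ are continuous. As $(V+\omega)/s\to0$, we have $\mathcal I\to\ln K$ and $\pi\to1/K$. As $\varepsilon\to\infty$, we have $\pi\to0$.*
2. *Identity (4) holds. On the admissible interval, $H$ is concave and nondecreasing in $g$, with slope at most $\frac12\gamma^2(s+\sigma^2)+\gamma(1+\delta)\omega$.*

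*Proof.* (1) Scale invariance is clear. Raising $V$ replaces $\mu$ by a noisier function of $\mu$, which gives monotonicity. Write $\mu$ as $\sqrt{s-V}$ times a standard Gaussian vector. Given that vector and $\theta$, the law of $z$ is a nondegenerate Gaussian. This gives continuity in total variation and mutual absolute continuity of $P$ and $Q$.

As $(V+\omega)/s\to0$, the index maximizing $|z_i-\mu_i|$ equals $\theta$ with probability tending to one. Since $P$ and $Q$ share a component of mass $1-1/K$, the two limits follow.

(2) Let $L_i$ be the likelihood ratio of the event "$\theta=i$" against $P_0$, and let $\bar L=K^{-1}\sum_{i=1}^KL_i=dP/dP_0$. Then $\mathcal I=\mathbb E_0[L_1\ln L_1]-\Lambda$. With $\beta=1-\kappa Vg$,
$$\mathbb E_0[L_1\ln L_1]=\tfrac12\big(\beta-1-\ln\beta+\gamma^2(s-V)g\big).$$
Substituting in (2) gives (4). Each term of (2) is nondecreasing in $g$. It remains to show that $\Lambda$ is nondecreasing and convex in $g$.

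Realize $\mu=B(s-V)$ and $r=B(s)$ with a Brownian motion $B$. Under $P_0$ we may take $z=B(s+\omega)$. By the Markov property, $\bar L$ is the likelihood ratio on $\sigma(z,\,B(\tau):\tau\le s-V)$. This filtration increases with $g=1/(V+\omega)$, so $\bar L$ is a $P_0$-martingale in $g$.

By time inversion, $\zeta_g=g(\mu-z)$ is a Brownian motion in the same filtration. Write $\bar L=\psi(g,z,\zeta_g)$. Then $\psi(g,z,\cdot)$ is a Gaussian convolution of $\psi(g',z,\cdot)$ for $g'>g$, so $\nabla_\zeta\psi$ is a martingale too. The function $\psi$ is a finite sum of exponentials of quadratics, so $\nabla_\zeta\ln\psi$ has all moments under $P$. Itô's formula therefore gives
$$\partial_g\Lambda=\tfrac12\,\mathbb E_0\big[\|\nabla_\zeta\psi\|^2/\psi\big].$$
This is nonnegative. It is nondecreasing in $g$ because $(x,y)\mapsto\|x\|^2/y$ is convex. This last step is the usual monotonicity of Föllmer's drift. ∎

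The next lemma adapts the classical Douglis–Kruzhkov uniqueness principle for semiconcave solutions. Monotonicity of $H$ removes the need for a condition at the left boundary.

**Lemma A.3 (Comparison).** *Let $\Omega=(0,\infty)\times(\omega_1,\omega_0)$ with $0\le\omega_1<\omega_0\le\infty$. Let $G,\bar G$ be locally Lipschitz on $\Omega$ and continuous up to $t=0$, and up to $\omega=\omega_0$ if $\omega_0$ is finite. Assume $G\le\bar G$ on those boundaries. Suppose that $2\partial_\omega G$ and $2\partial_\omega\bar G$ are admissible, that $\bar G$ is concave in $\omega$, and that almost everywhere*
$$\partial_tG\le H(s_t,\omega,2\partial_\omega G),\qquad \partial_t\bar G\ge H(s_t,\omega,2\partial_\omega\bar G).$$
*Then $G\le\bar G$ on $\Omega$.*

*Proof.* Extend $H$ to all $g$ by projecting $g$ onto the admissible interval. The extension is continuous, nondecreasing in $g$, and $C_0(1+\omega)$-Lipschitz in $g$. We suppress its first two arguments.

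Suppose that $G>\bar G$ somewhere. Put $\psi=\epsilon e^{(2C_0+1)t}(1+\omega)$ with $\epsilon$ small. By admissibility, $G-\bar G$ grows at most logarithmically in $\omega$. So there is a rectangle $[t_1,t_2]\times[a,b]\subset\Omega$ on which $G-\bar G-\psi$ is somewhere positive, and is negative on the sides $t=t_1$ and $\omega=b$.

The same holds with $G$ replaced by a fine mollification $G^\eta$. Concavity and uniform continuity of $H$ give $\partial_tG^\eta\le H(2\partial_\omega G^\eta)+o_\eta(1)$ on the rectangle.

The function $\partial^+_\omega\bar G$ is a supremum of continuous difference quotients, so $H(2\partial_\omega^+\bar G)$ is lower semicontinuous. Hence it bounds the lower time derivative of $\bar G$ from below at every point. At a maximizer of $G^\eta-\bar G-\psi$ we have $\partial^+_\omega\bar G\ge\partial_\omega G^\eta-\partial_\omega\psi$, and therefore
$$\partial_tG^\eta-\partial_t\psi\ \ge\ H(2\partial^+_\omega\bar G)\ \ge\ H(2\partial_\omega G^\eta)-2C_0\psi\ \ge\ \partial_tG^\eta-2C_0\psi-o_\eta(1).$$
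This says $\psi\le o_\eta(1)$, which contradicts $\psi\ge\epsilon$. ∎

Fix $k$ and $\omega>0$, and write $y=y_k$ and $Y=y+\sqrt\omega Z$. Let $f$ be the density of $Y$ given $D$. Brackets $\langle\cdot\rangle$ average over independent posterior samples of the secret variables $(\theta_i,Z_i)_{i<k}$ given $(D,Y)$. Their endpoints are $y^1,y^2$. Jointly with $(D,Y)$, each sample has the same law as the true run. Put
$$\xi=\frac{y-Y}\omega,\qquad \xi^i=\frac{y^i-Y}\omega,\qquad S=\nabla\ln f(Y)=\langle\xi^1\rangle,\qquad W=\ln\big[(2\pi\omega)^{d/2}f(Y)\big].$$

Suppose that a change in the dynamics moves the true endpoint by $\Delta$ and the sampled endpoint by $\Delta^1$. By Jensen's inequality, the new value $\widetilde W$ satisfies
$$W-\widetilde W\le\Big\langle-\xi^1\!\cdot(\Delta-\Delta^1)+\frac{\|\Delta-\Delta^1\|^2}{2\omega}\Big\rangle. \tag{10}$$
Taking expectations in both directions shows that the conditional entropy changes by at most
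$$2\sqrt{d\,\mathbb E\|\Delta\|^2/\omega}+2\,\mathbb E\|\Delta\|^2/\omega. \tag{11}$$
This bound holds for any coupled vectors in any dimension; compare Polyanskiy and Wu (2016).

**Lemma A.4 (Concentration).** *For $k\le Td$, we have $\operatorname{Var}W\le C_{T,\omega}\,d^{3/2}$.*

*Proof.* We apply the Efron–Stein inequality. One block consists of all the Gaussian vectors $Z,Z_i$. Each other block consists of one group $i$ of records together with $\theta_i$.

Let $\Phi_i=A_{k-1}\cdots A_{i+1}$, a contraction. By the Gaussian Poincaré inequality, the first block contributes at most $(\omega+\nu T)\,\mathbb E\|S\|^2\le Cd$.

Resampling block $i$ moves the endpoint of a run by
$$\Delta_i=\gamma\Phi_i(r_iu_i-\tilde r_i\tilde u_i),$$
where $(\tilde u_i,\tilde w_i)$ is a fresh record and $\tilde r_i=\tilde u_i^\top y_i-\tilde w_i$. This holds for the true run and for the sampled run. By Lemma A.1, $\mathbb E\|\Delta_i\|^4\le C$.

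Telescoping (9) gives $\frac\kappa2\sum_i\Phi_iu_iu_i^\top\Phi_i^\top\preceq I$. Averaging also over the fresh records, we get for either run
$$\sum_i\mathbb E\big\langle(\xi^1\!\cdot\Delta_i)^2\big\rangle\le C\,\mathbb E\Big\langle\|\xi^1\|^2\Big(\max_ir_i^2+\frac1d\sum_i\big(1+\|y_i\|^2/d\big)\Big)\Big\rangle\le Cd^{3/2}.$$
The last step is Cauchy–Schwarz, with $\mathbb E\langle\|\xi^1\|^4\rangle\le Cd^2$ and $\mathbb E\max_ir_i^4\le\sum_i\mathbb Er_i^4\le Cd$. By (10), the sum of $\mathbb E(W-\widetilde W)_+^2$ over these blocks is at most $Cd^{3/2}$. ∎

We now look at the directions in which step $k$ acts. Let $O\in\mathbb R^{d\times(K+1)}$ be the Gram–Schmidt frame of $u_{k,0},\dots,u_{k,K}$, where index $0$ is the replacement record. This frame is uniformly distributed and independent of the past. For $\omega\ge0$, let $\mathcal H_\omega$ be generated by all the records and by $(I-OO^\top)Y$. Put
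$$q=O^\top y,\qquad \hat q=\mathbb E[q\mid\mathcal H_\omega].$$

Along a sequence with $d\to\infty$, call $y$ **locally Gaussian** with parameters $(s,V,\omega)$ if both of the following hold:

- $\|y\|^2/d\to s-\rho$ in probability.
- The conditional law of $q-\hat q$ given $\mathcal H_\omega$ tends to $\mathcal N(0,VI)$. The convergence is in expected squared 2-Wasserstein distance if $\omega>0$, and in expected total variation if $\omega=0$.

**Lemma A.5 (Local Gaussianity).** *Suppose that $k/d\to t$, that $h_k(\cdot)/d$ converges on $(0,\infty)$, and that the limit has derivative $g/2$ at $\omega>0$. Then $y_k$ is locally Gaussian with parameters $(s_t,1/g-\omega,\omega)$.*

*Proof.* By concavity, $j_k(\omega)\to g$. By Stam's inequality, $g>0$.

*Step 1: the norm of the score concentrates.* Regard $W$ as a function of $\lambda=\omega^{-1/2}$, with $y$ and $Z$ fixed. Differentiation gives
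$$W'=\omega^{3/2}\big(S\cdot\xi-\langle\|\xi^1\|^2\rangle\big),\qquad W''\ge-\langle\|y-y^1\|^2\rangle.$$
The last bracket has expectation at most $Cd$. So $W'/d$ lies between the left and right difference quotients of $W/d$ at scale $\eta$, up to an error $C\eta$ in $L^1$.

By Lemma A.4, these quotients converge in $L^1$ to those of a deterministic function that is differentiable at $\lambda$. Letting $\eta\to0$ shows that $W'/d$ converges in $L^1$ to a constant. Also $\|\xi\|^2/d\to1/\omega$ in $L^1$, and $\mathbb E[S\cdot\xi]/d\to g$. Hence $S\cdot\xi/d\to g$ in $L^1$. Conditioning on $(D,Y)$, we obtain in $L^1$
$$\|S\|^2/d\to g,\qquad \|\xi^1-S\|^2/d\to1/\omega-g.$$

*Step 2: posterior fluctuations are nearly orthogonal.* Let $\Gamma=\operatorname{Cov}(y\mid D,Y)$ and $\omega'<\omega$. Reducing the noise to $\omega'$ is equivalent to a second observation with noise variance $b=(1/\omega'-1/\omega)^{-1}$. The best linear use of that observation gives
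$$\mathrm{mmse}(\omega')\le\mathbb E\operatorname{tr}\big[b\Gamma(\Gamma+bI)^{-1}\big]\le\mathrm{mmse}(\omega)-\mathbb E\|\Gamma\|_{\rm op}+b.$$
Divide by $d$, let $d\to\infty$, and then let $\omega'\uparrow\omega$. Brown's identity and differentiability at $\omega$ give $\mathbb E\|\Gamma\|_{\rm op}=o(d)$. Since $\operatorname{tr}\Gamma^2\le\|\Gamma\|_{\rm op}\operatorname{tr}\Gamma$, we get $(\xi^1-S)\cdot(\xi^2-S)/d\to0$ in probability.

Consequently, $O^\top(\xi^1-S)$ and $O^\top(\xi^2-S)$ converge jointly to independent $\mathcal N(0,(1/\omega-g)I)$ vectors. Taking second moments of bounded test functions, we see that the posterior law of $O^\top(\xi^1-S)$ converges weakly, in probability, to this Gaussian.

*Step 3: the density along the frame.* For $\zeta\in\mathbb R^{K+1}$, put
$$R(\zeta)=\frac{f(Y+O\zeta)}{f(Y)}=\big\langle e^{\zeta\cdot O^\top\xi^1-\|\zeta\|^2/(2\omega)}\big\rangle,\qquad R_0(\zeta)=e^{\zeta\cdot O^\top S-g\|\zeta\|^2/2}.$$
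Step 2 and truncation of the exponential give $(R_0-R)_+\to0$ in probability. We have $\mathbb ER=1$, and by Step 1, $R_0$ converges in law to a lognormal variable of mean one. Fatou's lemma gives $\mathbb E\min(R,R_0)\to1$, so $\mathbb E(R-R_0)_+\to0$. The supremum of $R_0$ over a fixed ball is tight. Therefore $\int_{\|\zeta\|\le M}|R-R_0|\,d\zeta\to0$ in probability for every $M$.

Let $z=O^\top Y$, and let $z'$ be a conditionally independent copy of $z$ given $\mathcal H_\omega$. After normalization, $R$ is the conditional density of $z'-z$ given $(\mathcal H_\omega,z)$. Its expected mass outside the ball is at most $C/M^2$. So the conditional law of $z'$ approaches $\mathcal N(z+O^\top S/g,\,I/g)$ in total variation. The fourth moments of $z'$ are bounded, so the center may be replaced by the conditional mean $\hat q$.

Finally, $z=q+\sqrt\omega\,O^\top Z$, and $O^\top Z$ is independent of $(q,\mathcal H_\omega)$. Dividing characteristic functions shows that the conditional law of $q-\hat q$ converges weakly, in probability, to $\mathcal N(0,(1/g-\omega)I)$. Bounded fourth moments upgrade this to the stated Wasserstein convergence. ∎

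**Lemma A.6 (One update).** *Let $y_k$ be locally Gaussian with parameters $(s,V,\omega)$, where $V+\omega>0$, and put $Y^+=y_k^++\sqrt\omega Z$. For a record replaced at step $k$, the averaged profile of releasing $Y^+$ tends to $\pi(\varepsilon;s,V,\omega)$. Also $I(\theta_k;Y^+\mid D)\to\mathcal I(s,V,\omega)$. If $\omega>0$, then*
$$h(Y^+\mid D)-h(Y\mid D)\to\mathcal I(s,V,\omega)+\tfrac12\ln\Big(1-\frac{\kappa V}{V+\omega}\Big).$$

*Proof.* On either dataset, the update leaves $(I-OO^\top)Y$ unchanged. So each quantity can be computed in the coordinates $O^\top$, conditionally on $\mathcal H_\omega$, and then averaged.

We may replace the conditional law of $q$ by $\mathcal N(\hat q,VI)$. For $\omega=0$ this is the total variation assumption. For $\omega>0$, the update is Lipschitz, Gaussian smoothing turns Wasserstein closeness into total variation closeness, and (11) handles the entropies.

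Since $q$ converges in law to $\mathcal N(0,(s-\rho)I)$, characteristic functions show that $\hat q$ converges to $\mathcal N(0,(s-\rho-V)I)$. The vector $w$ of label errors at step $k$ is independent of $\hat q$. So $\mu=\hat q-w$ converges to $\mathcal N(0,(s-V)I)$.

The vectors $O^\top u_{k,i}$ tend to the coordinate vectors, and $c_d\to1$. In the limit, the update multiplies coordinate $\theta_k$ of $r=q-w$ by $1-\gamma$. This is Definition 2. For Gaussian $q$, each quantity is a bounded function of these finitely many parameters and is continuous at the limit. The claims follow. ∎

**Proof of Theorem 3.1.** Put $\omega'=c_d^2\omega-\nu/d$. By (8), $h_{k+1}(\omega')=d\ln c_d+h(Y^+\mid D)$. Hence
$$h_{k+1}(\omega)-h_k(\omega)=d\ln c_d+\big[h(Y^+\mid D)-h(Y\mid D)\big]+\frac d2\int_{\omega'}^\omega j_{k+1}. \tag{12}$$
The bracket is a difference of two conditional entropies in $\mathbb R^{K+1}$. Each lies between $\frac{K+1}2\ln(2\pi e\omega)$ and $\frac{K+1}2\ln(2\pi e(\omega+C))$. So (12) is bounded, locally uniformly in $\omega>0$.

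By Arzelà–Ascoli, every subsequence of the normalized entropies has a further subsequence with a locally uniform limit $F$. This limit is locally Lipschitz, is concave in $\omega$, and has the stated initial value. Stam's inequality and Lemma A.1 give
$$\frac1{v(t)+\omega}\le2\partial_\omega F\le\frac1\omega, \tag{13}$$
so the gradient is admissible.

Suppose that $F(t,\cdot)$ is differentiable at $\omega$. Put $g=2\partial_\omega F(t,\omega)$ and $k=\lfloor td\rfloor$. The first term of (12) tends to $-\gamma\delta$. By concavity, the last tends to $(\nu+2\gamma\delta\omega)g/2$. Lemmas A.5 and A.6 give the limit of the bracket. The total tends to $H(s_t,\omega,g)$.

For almost every $\omega$, this applies to almost every $t$. Summing over $k$ and using dominated convergence gives (3). By Lemma A.3 the solution is unique, so the whole sequence converges. ∎

## B Proofs for Section 4.1

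Put $g(t,\omega)=2\partial^+_\omega F(t,\omega)$, $g(t)=1/V(t)$ and $j_k=j_k(0)$. The algorithm releases the unsmoothed iterate. We must rule out extra information that an arbitrarily small smoothing would destroy.

**Lemma B.1 (Fisher information without smoothing).** *There is a constant $C$, depending only on $\gamma$ and $\delta$, such that $g(t)\le C/(\nu\min(1,t))$. The function $F$ extends continuously to $\omega=0$ for $t>0$, and for $0<t'<t$,*
$$F(t,0)-F(t',0)=\int_{t'}^t\Big(\frac\nu2g(\tau)+\mathcal I\big(s_\tau,V(\tau)\big)-\chi\Big)d\tau. \tag{14}$$
*If $k/d\to t>0$, then for almost every $\tau<t$,*
$$g(t)\le\liminf j_k\le\limsup j_k\le e^{C(t-\tau)}g(\tau). \tag{15}$$
*For almost every $t$, $j_k\to g(t)$ whenever $k/d\to t$.*

*Proof.* Conditioning on $\theta_k$ can only increase Fisher information. Given $\theta_k$, the gradient step multiplies the score by $A_k^{-1}$. This matrix is independent of the score, and $\mathbb EA_k^{-2}\preceq(1+C/d)I$. Stam's inequality gives
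$$1/j_{k+1}\ge(1-C/d)/j_k+\nu/d,\qquad 1/j_1\ge\nu/d.$$
After enlarging $C$, we obtain
$$j_k\le\frac{C}{\nu\min(1,k/d)},\qquad j_k\le e^{C(k-i)/d}j_i\quad(1\le i\le k). \tag{16}$$
The first bound controls $g(t)$. It also extends the convergence in Theorem 3.1 to $\omega=0$. Integrating (3) in time and letting $\omega\downarrow0$ gives (14). Since $j_k\ge j_k(\omega)$, we also get the first inequality in (15).

For the upper bound, use (8) and de Bruijn's identity at $\omega=0$:
$$h_{k+1}(0)-h_k(0)\ge\ln|\det A_k|+I(\theta_k;y_k^+\mid D)+\frac\nu2j_{k+1}. \tag{17}$$
Here $\ln|\det A_k|\to-\chi$. If $k/d\to\tau$, data processing and Lemmas A.5 and A.6 give
$$\liminf I(\theta_k;y_k^+\mid D)\ge\mathcal I\big(s_\tau,V(\tau)\big),$$
on letting $\omega\downarrow0$ through points of differentiability.

Sum (17), apply Fatou's lemma, and compare with (14). The terms $\mathcal I$ and $\chi$ cancel, leaving
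$$\limsup\frac1d\sum_{t'd\le i\le td}j_i\le\int_{t'}^tg.$$
By (16), $\limsup j_k\le e^{C(t-t')}(t-t')^{-1}\int_{t'}^tg$ when $k/d\to t$. Letting $t'\uparrow t$ proves $j_k\to g(t)$ at every Lebesgue point of $g$. Applying (16) once more gives (15). ∎

**Lemma B.2 (Equality in the Cramér–Rao bound).** *Take $\omega=0$ and $V>0$. Suppose that along a sequence, $\|y_k\|^2/d\to s-\rho$ in probability, $\limsup j_k\le1/V$, and $\limsup\mathbb E\|q-\hat q\|^2\le(K+1)V$. Then $y_k$ is locally Gaussian with parameters $(s,V,0)$.*

*Proof.* The density of $y_k$ given $D$ is smooth, because the last step adds Gaussian noise. Let $S$ be its score. The score of $q$ given $\mathcal H_0$ is $O^\top S$, and $\mathbb E\|O^\top S\|^2=(K+1)j_k$. Integration by parts gives $\mathbb E[O^\top S\cdot(q-\hat q)]=-(K+1)$.

By the log-Sobolev inequality, the expected KL divergence of the conditional law from $\mathcal N(\hat q,VI)$ is at most
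$$\frac V2\Big((K+1)j_k-\frac{2(K+1)}V+\frac{\mathbb E\|q-\hat q\|^2}{V^2}\Big)\le o(1).$$
Pinsker's inequality finishes the proof. ∎

**Proof of Theorem 4.1.** The bounds on $V(t)$ follow from (13) and Lemma B.1. Let $\ell/d\to t>0$.

*Lower bound.* For fixed $\omega>0$ and large $d$, one can simulate $y_\ell^++\sqrt\omega Z$ from $y_{\ell+1}$ by an affine map and further noise. Apply Lemmas A.5 and A.6, and let $\omega\downarrow0$ through points of differentiability. For every $t>0$, this gives
$$\liminf\Pi_{\ell,\ell+1}(\varepsilon)\ge\pi\big(\varepsilon;s_t,V(t)\big). \tag{18}$$

*Upper bound.* The information in $\mathcal H_\omega$ is obtained from that in $\mathcal H_0$ by adding independent noise. Lemma A.5, with $\omega\downarrow0$, therefore gives for every $t>0$
$$\limsup\mathbb E\big\|q-\mathbb E[q\mid\mathcal H_0]\big\|^2\le(K+1)V(t). \tag{19}$$
For almost every $t$, Lemma B.1 supplies the Fisher information hypothesis of Lemma B.2. By Lemma A.6, the profile of releasing $y_\ell^+$ tends to $\pi(\varepsilon;s_t,V(t))$. All later iterates arise from $y_\ell^+$ by the same post-processing on both datasets. ∎

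**Lemma B.3 (Old records).** *If $n-\ell>d$, then $\Pi_{\ell,n}(\varepsilon)\le C\sigma^{-1}e^{-\kappa(n-\ell)/(4d)}$.*

*Proof.* This is the shifting argument of Feldman et al. (2018). Run both datasets with the same secret variables, and let $\Delta_i$ be the difference of the states. For $i>\ell$, we have $\Delta_{i+1}=A_i\Delta_i$. So (9) gives $\mathbb E\|\Delta_{n-d}\|^2\le Ce^{-\kappa(n-\ell)/(2d)}$.

Condition on the data, all the indices, and the noise before step $n-d$. Shifting the added noise by $\Delta_{i+1}/d$ at each of the last $d$ steps $i$ shifts the output by exactly $\Delta_n$. The KL cost is at most $\|\Delta_{n-d}\|^2/(2\nu)$. Pinsker's and Jensen's inequalities give the bound. ∎

**Proof of Theorem 4.2.**

*Convergence of $V(t)$.* Couple runs of lengths $k<k'$ so that their last $k$ steps share all data and secret variables. By (9), the endpoints have mean squared distance at most $Cde^{-\kappa k/(2d)}$. By (11), $F(t,\omega)$ converges to a concave function $F_\infty(\omega)$. Since $g(t)\le C/\nu$ for $t\ge1$, $F(t,0)$ converges too.

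For almost every $\omega$, we have $g(t,\omega)\to2F_\infty'(\omega)$. Integrating (3) over $[t,t+1]$ then gives $H(s_\infty,\omega,2F_\infty'(\omega))=0$. So $g_*=\lim_{\omega\downarrow0}2F_\infty'(\omega)$ solves $H(s_\infty,0,g_*)=0$, which is (5) with $V_*=1/g_*$. The root is unique because $H(s_\infty,0,\cdot)$ is strictly increasing.

Since $g(t)\ge g(t,\omega)$, we have $\liminf_{t\to\infty}g(t)\ge g_*$. By monotonicity of $\mathcal I$, the integrand in (14) is then at least $\frac\nu2(g(\tau)-g_*)-o(1)$. As $F(t,0)$ converges,
$$\limsup_{t\to\infty}\frac1\eta\int_{t-\eta}^tg\le g_*\qquad\text{for every }\eta>0.$$
Let $\bar g(t)=\operatorname*{ess\,inf}_{\tau<t}e^{C(t-\tau)}g(\tau)$. The display gives $\limsup\bar g(t)\le g_*$, and (15) gives $g\le\bar g$. So both $g(t)$ and $\bar g(t)$ tend to $g_*$.

*The maximum over positions.* The lower bound follows from (18) with $\ell=n-1$.

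Suppose that the upper bound fails by some $\eta>0$ along $T_i\to\infty$. For each $i$, take a subsequence of dimensions along which the offending positions satisfy $\ell/d\to t_i$. By Lemma B.3, $T_i-t_i$ is bounded, so $t_i\to\infty$.

By (15), (19) and Lemma A.1, we can choose one large dimension $d_i$ from each subsequence so that the hypotheses of Lemma B.2 hold along $(d_i)$, with $(s,V)=(s_\infty,V_*)$. Lemma A.6 and post-processing then contradict the assumed failure.

*Comparison with HSGD.* By (1) and (4), equation (5) is equivalent to
$$\frac{v_\infty}{V_*}=1+\frac{\Lambda(s_\infty,V_*)}{\gamma(1+\delta)}. \tag{20}$$
Since $P\ne P_0$, we have $\Lambda>0$, so $V_*<v_\infty$.

By (5), $V_*\ge\nu/(2\chi)$. Hence $\Lambda(s_\infty,V_*)\le\Lambda(s_\infty,\nu/(2\chi))=\mathbb E_0[\bar L\ln\bar L]$. Here $\bar L$ averages $K$ i.i.d. variables with mean one and finite $\mathbb E_0[L_1\ln L_1]$, whose law does not depend on $K$. The law of large numbers and uniform integrability give $\Lambda\to0$ as $K\to\infty$. ∎

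## C Proofs for Section 4.2

**Proof of Theorem 4.3.** For $\sigma\le1$, we have $\rho\le s_t\le C$. The second Stam inequality and the bound $h(X+\sqrt\omega Z)\ge h(\sqrt\omega Z)$ give
$$V(t)\le e^{2F(t,0)},\qquad \tfrac12\ln\omega\le F(t,\omega)\le\tfrac12\ln(s_t+\omega). \tag{21}$$

(1) Given the data and all the indices, the covariance of $y_k$ has expected trace at most $2\nu d/\kappa$, by (9). The indices have entropy $k\ln K$. Hence $F(t,0)\le t\ln K+\frac12\ln(2\nu/\kappa)$, and (21) gives the claim.

(2) Choose $p\in(0,1)$ with $\phi(p)>\ln K$, and put
$$\omega_1=\frac{\nu}{2(\phi(p)-\ln K)},\qquad \omega_0=\frac{\rho(1-p)}p,\qquad \bar G=\frac{1-p}2\ln\omega+C.$$
We may assume that $\sigma$ is small enough for $\omega_1<\omega_0$. On $(\omega_1,\omega_0)$, the gradient of $\bar G$ is admissible and $H\le\nu/(2\omega)+\ln K-\phi(p)\le0$. For $C$ large, (21) gives the boundary conditions of Lemma A.3. Therefore
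$$F(t,0)\le F(t,\omega_1)\le(1-p)\ln\sigma+C,$$
and $V(t)\le C\sigma^{2(1-p)}$.

(3) Choose $\lambda\in(\chi,\ln K)$ with $\lambda\ge(\ln K)/(1+\eta)$. By Lemma A.2, there is $\omega_0\in(0,\rho]$ such that $\mathcal I(s,V,\omega)\ge\lambda$ whenever $s\ge\rho$ and $V,\omega\le\omega_0$. On $0<\omega\le\omega_0$, put
$$G(t,\omega)=\min\Big\{\tfrac12\ln\frac{\omega+\omega_0}2,\ \ \tfrac12\ln\omega+\lambda t\Big\}.$$
On the first branch, $V=\omega_0$ and $H\ge\lambda-\chi>0=\partial_tG$. On the second, $V=0$ and $H\ge\lambda=\partial_tG$. Lemma A.3 and (21) give $F\ge G$.

Take $\omega=\omega_0\sigma^2$ and use $g(t)\le C/\nu$. This gives
$$F(t,0)\ge F(t,\omega_0\sigma^2)-C\ge-C\qquad\text{for }t\ge t_0:=1+\lambda^{-1}\ln(1/\sigma).$$
With (21), we have $|F(t,0)|\le C_1$ for $t\ge t_0$.

Fix $M>2C_1/(\lambda-\chi)$, let $t\ge t_0+M$, and let $C$ be the constant in (15). Suppose that $g(t)>e^{CM}/\omega_0$. Then (15) gives $V(\tau)\le\omega_0$ for almost every $\tau\in[t-M,t]$. By (14),
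$$F(t,0)-F(t-M,0)\ge M(\lambda-\chi)>2C_1,$$
a contradiction. So $V(t)\ge\omega_0e^{-CM}$. ∎

## D Proofs for Section 5

**Proof of (6).** For $K=1$, we have $H=\frac\nu2g-\phi(1-\omega g)$. This is concave, nondecreasing and $C(1+\omega)$-Lipschitz on all of $0\le g\le1/\omega$. So Lemma A.3 holds with this larger admissible range.

Along a characteristic of (3), $H$ has a constant value $\mathcal E>0$, and $p=1-\omega g$ satisfies
$$\dot p=\nu g=2\big(\mathcal E+\phi(p)\big),\qquad p(0)=0.$$
At a fixed time, both $p$ and $g$ increase with $\mathcal E$. Hence $\omega=(1-p)/g$ has a negative derivative in $\mathcal E$ and runs from $\infty$ to $0$. The characteristics therefore define a classical solution that is concave in $\omega$, and by Lemma A.3 it equals $F$. The characteristic that reaches $\omega=0$ at time $t$ has $p(t)=1$, which gives (6). ∎

**Proof of (7).** Since $\nu/(2\chi)\le V_*\le v_\infty$, both $V_*$ and $\alpha=\gamma^2(s_\infty-V_*)/V_*$ have order $\gamma$. Gaussian integration gives
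$$\mathbb E_0L_1^j=1+\binom j2\alpha+O(\gamma^2),\qquad j\le4.$$
So $\mathbb E_0(L_1-1)^2=\alpha+O(\gamma^2)$ and $\mathbb E_0(L_1-1)^4=O(\gamma^2)$. Expanding $x\ln x$ at $1$ gives $\Lambda=\alpha/(2K)+O(\gamma^{3/2})$. By (20),
$$v_\infty-V_*=\frac{\gamma s_\infty}{2K(1+\delta)}+o(\gamma).$$
Dividing by $v_\infty=\gamma(s_\infty+\sigma^2)/(2(1+\delta))$ gives (7). ∎
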